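# A Descent Dai-Liao Method with Short Steps: Newton Directions in the Plane and the Role of the Parameter $t$

Claude

*Autonomous unpublished manuscript*

**Abstract.** The truncated descent Dai-Liao method of Livieris and Pintelas satisfies $g_k^Td_k=-\|g_k\|^2$ for every value of its parameter $t$. To first order, a short step therefore gains exactly as much as a steepest descent step. We show that $t$ can nevertheless determine the rate of convergence. Consider a quadratic with two distinct eigenvalues $0<\mu<L$, a starting error that is not an eigenvector, and an Armijo search with a small first trial step $h$ and Armijo constant above $1/2$. If $\max\{\mu,L/5\}<t<L$, the direction eventually stays close to $t$ times the Newton direction, and the error contracts by about $1-ht$ per iteration. The restriction on $h$ and the estimates are uniform as $\mu\to0$, although the length of the initial phase is not estimated. The result holds locally for $C^2$ functions of two variables. For quadratics in any dimension, with $t$ large and $h$ small depending on the Hessian, we obtain a gain over steepest descent with the same step that is unbounded as a single eigenvalue tends to zero.

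## 1. Introduction

Let $f:\mathbb R^n\to\mathbb R$ be smooth. Conjugate gradient methods for the problem $\min f(x)$ take steps $x_{k+1}=x_k+\alpha_kd_k$, starting with $d_0=-g_0$, where $g_k=\nabla f(x_k)$. Livieris and Pintelas [1] combined the update parameter of Dai and Liao [2], the projection of Zhang, Zhou and Li [3], and the secant equation of Babaie-Kafaki et al. [4]. Their method contains a parameter $t\ge0$ and satisfies
$$g_k^Td_k=-\|g_k\|^2 \tag{1}$$
whatever the stepsizes. They proved global convergence, observed that the cost is sensitive to $t$, and left the choice of $t$ open. Andrei [5] raises the same issue for the original Dai-Liao method.

Earlier work falls into two groups. The first selects $t$ from properties of a single iteration, such as descent, closeness to a quasi-Newton direction, or the conditioning of the matrix that maps $g_k$ to $d_k$ [6–8]. See the survey [9] and the recent matrix version [10]. The second group estimates rates of other conjugate gradient methods. Das Gupta et al. [11] treat exact line searches. Wang and Ye [12] treat fixed steps, with an accelerated bound that applies while the gradients remain linearly independent. We know of no result that gives the convergence factor of a Dai-Liao method as a function of $t$.

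The identity (1) suggests a way to isolate the effect of $t$. It allows the method to run with a short constant step $h$, and then
$$f(x_{k+1})-f(x_k)=-h\|g_k\|^2+O(h^2)$$
for every $t$. *Is the method with short steps merely steepest descent?*

It is not. For quadratics with two distinct eigenvalues $\mu<L$, under Assumptions 1 and 2 below and for small $h$, Theorems 1 and 2 give the following.

| Parameter | Eventual behaviour | Error reduction per step |
|---|---|---|
| $0\le t<\mu$ | approach along the slow eigenvector | tends to $1-h\mu$ |
| $\max\{\mu,L/5\}<t<L$ | $d_k\approx-t(\nabla^2f)^{-1}g_k$ | $1-ht+O(h^2\log(1/h))$ |
| $t>L$ | endless spiralling around the minimizer | at least $1-h\mu-h^2L^2$ infinitely often |

In the middle range the factor does not deteriorate with the condition number. For $t$ just below $L$ it approaches the best factor that any method obeying (1) can have with steps at most $h$. Theorem 3 extends the middle case locally to nonquadratic functions in the plane. Theorem 4 gives a weaker gain for quadratics in any dimension.

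For comparison, the heavy-ball method [13] with step $h$ and any constant momentum has worst-case factor at least $1-\sqrt{h\mu}$. Methods that adapt the stepsize can be faster on planar quadratics: exact line searches terminate in two steps, and the Barzilai-Borwein method is R-superlinear [14]. Here the iteration is monotone, the stepsize is eventually constant, and the gain comes from $t$ alone.

The idea that motion along level sets can speed up a gradient method appears in [15, 16]. The local mechanism in Section 3 is a discrete relative of the canard points of fast-slow systems [17]. Section 4 uses Joachimsthal's integral and Knörrer's time scale for geodesics on an ellipsoid [18]. We derive what we need from these ideas directly.

Section 2 states the algorithm and reduces it to a planar map. Section 3 analyses that map, Section 4 treats arbitrary dimension, and Section 5 concludes. We write $a_\pm=\max\{\pm a,0\}$ and $\|x\|_A^2=x^TAx$, where $A$ is the Hessian at the minimizer $x^*$, and
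$$Q_k=\|x_{k+1}-x^*\|_A/\|x_k-x^*\|_A .$$

## 2. Algorithm

Put $s=x_k-x_{k-1}$ and
$$\theta=6\big(f(x_{k-1})-f(x_k)\big)+3(g_k+g_{k-1})^Ts .$$
With the free vector of the secant equation equal to $s$, as in the experiments of [1], let
$$\tilde y=g_k-g_{k-1}+\mathbf 1_{\{\|s\|\le1\}}\,\theta_+\,s/\|s\|^2 .$$
The direction is
$$d_k=-g_k+\beta_kP_kd_{k-1},\qquad P_k=I-\frac{g_kg_k^T}{\|g_k\|^2},\qquad \beta_k=\Big(\frac{g_k^T\tilde y}{d_{k-1}^T\tilde y}\Big)_+-t\,\frac{g_k^Ts}{d_{k-1}^T\tilde y}. \tag{2}$$
These are formulas (16) and (17) of [1], with the square on $\|g_k\|$ that (1) requires.

**Algorithm 1 (MDL⁺-CG with the Armijo search).** Fix $t\ge0$, $h>0$ and $\delta,\lambda\in(0,1)$.

1. Choose $x_0$ and set $d_0=-g_0$, $k=0$.
2. Let $\alpha_k$ be the largest $\alpha\in\{h,h\lambda,h\lambda^2,\dots\}$ with $f(x_k+\alpha d_k)\le f(x_k)+\delta\alpha g_k^Td_k$.
3. Set $x_{k+1}=x_k+\alpha_kd_k$ and increase $k$ by one.
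4. Stop if $g_k=0$. Otherwise compute $d_k$ from (2) and return to Step 2.

In [1] the first trial step is $1$. This is only a normalization, since replacing $(f,t,h)$ by $(cf,ct,h/c)$ with $c>0$ leaves the iterates unchanged.

On a quadratic $\theta=0$, and Step 2 gives
$$\min\{h,\lambda\bar\alpha_k\}\le\alpha_k\le\min\{h,\bar\alpha_k\},\qquad \bar\alpha_k=\frac{2(1-\delta)\|g_k\|^2}{d_k^TAd_k}. \tag{3}$$
Our analysis of quadratics uses no other property of the stepsizes.

**Assumption 1.** The function $f$ is quadratic, its Hessian $A$ has exactly two distinct eigenvalues $0<\mu<L$, and $x_0-x^*$ has a nonzero component in both eigenspaces.

**Assumption 2.** $\delta>1/2$ and $hL\le1/2$.

The errors stay in the plane spanned by these two components. Identify this plane with $\mathbb C$, with the real axis belonging to $\mu$, and write
$$z_k=A^{1/2}(x_k-x^*)=|z_k|e^{i\varphi_k},\qquad \bar d_k=A^{1/2}d_k .$$
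Orient the axes so that $\varphi_0\in(-\pi/2,0)$. Define
$$\rho(\varphi)=\mu\cos^2\varphi+L\sin^2\varphi,\qquad q(\varphi)=\frac{(L-\mu)\sin\varphi\cos\varphi}{\rho(\varphi)},$$
and put $\rho_k=\rho(\varphi_k)$, $q_k=q(\varphi_k)$. Then
$$Az_k=\rho_k(1+iq_k)z_k,\qquad (\log\rho)'=2q,\qquad \rho^2q^2=(\rho-\mu)(L-\rho).$$
Since $g_k^Td_k=\langle z_k,\bar d_k\rangle$ and $\|g_k\|^2=\rho_k|z_k|^2$, the identity (1) says that
$$\bar d_k=\rho_k(-1+iu_k)z_k$$
for some real $u_k$. The direction $d_k$ is parallel to the Newton direction exactly when $u_k=0$. Initially $u_0=-q_0>0$.

**Lemma 1.** *Suppose that Assumptions 1 and 2 hold. Put $\gamma_k=\alpha_k\rho_k$, $\sigma_k=1-\gamma_k(1+u_k^2)$ and $v_{k+1}=u_k/\sigma_k$. Then $\sigma_k\ge2\delta-1>0$, the vector $\bar d_k$ is a positive multiple of $(-1+iv_{k+1})z_{k+1}$, and*
$$z_{k+1}=(1-\gamma_k+i\gamma_ku_k)z_k, \tag{4}$$
$$u_k=-q_k+\frac{v_k+q_k}{1+v_k^2}\Big(\frac t{\rho_k}+(q_kv_k-1)_+\Big)\qquad(k\ge1). \tag{5}$$
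*Moreover, with $\chi_k=1+\gamma_ku_k(u_k+q_k)/\sigma_k$,*
$$\rho_{k+1}(v_{k+1}+q_{k+1})=\chi_k\rho_k(u_k+q_k)+\alpha_k\mu Lv_{k+1}, \tag{6}$$
$$\rho_{k+1}(1+v_{k+1}^2)=\rho_k(1+u_k^2)\big(\chi_k^2+\alpha_k^2\mu Lv_{k+1}^2\big). \tag{7}$$

*Proof.* The bound on $\sigma_k$ restates $\alpha_k\le\bar\alpha_k$, and (4) restates the step. Normalize $|z_k|=1$. Dividing by (4) gives
$$\bar d_k/z_{k+1}=\rho_k(-\sigma_k+iu_k)/|z_{k+1}|^2, \tag{8}$$
which proves the assertion about $\bar d_k$.

If $\bar d_{k-1}=c(-1+iv_k)z_k$ with $c>0$, then
$$g_k^Td_{k-1}=-c,\qquad d_{k-1}^TAd_{k-1}=c^2(1+v_k^2),\qquad g_k^TAd_{k-1}=c\rho_k(q_kv_k-1),$$
and $A^{1/2}P_kd_{k-1}=ic(v_k+q_k)z_k$. Substitution in (2) gives (5).

In the orthonormal basis $(z_k,iz_k)$, the matrix $A$ has rows $(\rho_k,\rho_kq_k)$ and $(\rho_kq_k,\ \rho_kq_k^2+\mu L/\rho_k)$. Since $1-\gamma_k+\gamma_kq_ku_k=\sigma_k\chi_k$, we get
$$Az_{k+1}=\rho_k\sigma_k\chi_k\,(1,q_k)+(0,\alpha_k\mu Lu_k).$$
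Evaluating $\det(Az_{k+1},\bar d_k)$ from this formula and from (8) gives (6). The same formula yields
$$\rho_{k+1}|z_{k+1}|^2=\rho_k(\sigma_k^2\chi_k^2+\alpha_k^2\mu Lu_k^2).$$
Taking moduli in (8) gives $\sigma_k^2+u_k^2=(1+u_k^2)|z_{k+1}|^2$, and (7) follows. ∎

Suppose that $\rho_k=t$ and $v_k=0$. Then $u_k=0$, so $d_k=-tA^{-1}g_k$, and the same holds at all later steps. This agrees with the conjugacy condition of [2], which $-tA^{-1}g_k$ always satisfies. However, this fixed point is unstable: with $\alpha_k=h$, the map $(\varphi_k,v_k)\mapsto(\varphi_{k+1},v_{k+1})$ has Jacobian determinant $1/(1-ht)>1$ there. We shall show that a small region around it nevertheless captures the iterates.

## 3. Convergence Analysis

Call an angle *regular* if $q(\varphi)\le0$ or $\rho(\varphi)<t$. The iterates turn monotonically through regular angles.

**Lemma 2.** *Suppose that Assumptions 1 and 2 hold and $t>0$. If $\varphi_0,\dots,\varphi_k$ are regular, then*
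$$u_k>0,\qquad u_k+q_k\ge0,\qquad 0<\varphi_{k+1}-\varphi_k\le2\sqrt{hL}.$$
*If all $\varphi_k$ are regular and have a finite limit $\varphi_\infty$, then $q(\varphi_\infty)\ge0$ and $\rho(\varphi_\infty)\ge t$.*

*Proof.* The first two inequalities hold for $k=0$. If they hold for $k-1$, then $v_k>0$. Also $v_k+q_k>0$ by (6), and so $u_k+q_k>0$ by (5). This gives $u_k>0$ when $q_k\le0$. When $q_k>0$, rewrite (5) as
$$u_k=\Phi_{q_k}(v_k)+\Big(\frac t{\rho_k}-1\Big)\frac{v_k+q_k}{1+v_k^2},\qquad
\Phi_q(v)=\begin{cases}\dfrac{v(1-qv)}{1+v^2},&qv\le1,\\[2mm]\dfrac{q(qv-1)}{1+v^2},&qv\ge1.\end{cases} \tag{9}$$
The first term is nonnegative and the second is positive, so again $u_k>0$. The bound on the angle follows from (4), since $\gamma_ku_k^2\le1$ and $\gamma_k\le hL\le1/2$.

For fixed $A$, the right side of (5) is bounded. Hence the $\alpha_k$ are bounded away from zero by (3). If $\varphi_k$ converges, (4) gives $u_k\to0$. Therefore $v_k\to0$ and $q(\varphi_\infty)\ge0$. By (5) and (6), the bounded sequence $m_k=\rho_k(u_k+q_k)$ satisfies
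$$m_1>0,\qquad m_{k+1}\ge\frac{t\,m_k}{\rho_{k+1}(1+v_{k+1}^2)}.$$
This is impossible if $\rho(\varphi_\infty)<t$. ∎

Fix a compact set
$$\mathcal C\subset\{(a,b):\ 0\le a<1<b,\ (1-a)(b-1)<4\}. \tag{10}$$
The value $a=0$ is allowed, so $\mathcal C$ need not bound the condition number. The pair $(\mu/t,L/t)$ belongs to the right side of (10) whenever $\max\{\mu,L/5\}<t<L$.

In Lemmas 3–5 we impose Assumptions 1 and 2, scale so that $t=1$, and suppose that $(\mu,L)\in\mathcal C$. All constants and smallness conditions depend only on $\mathcal C$, $\delta$ and $\lambda$.

Let $\varphi^*\in(0,\pi/2)$ solve $\rho(\varphi^*)=1$, and put
$$N=q(\varphi^*)=\sqrt{(1-\mu)(L-1)}.$$
Then $N$ lies in a compact subset of $(0,2)$. Near $\varphi^*$ we use the coordinate $\ell=\log\rho$ in place of $\varphi$, and we set
$$W=\ell+\log(1+v^2),\qquad Z=h-W.$$
A prime denotes the value at the next iterate.

**Lemma 3.** *If $\varepsilon=|\ell|+|v|+h$ is small enough, then the stepsize is $h$ and*
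$$u=v-(N+O(\varepsilon))W,\qquad v'=(1+O(h))u,\qquad \ell'=\ell+(2N+O(\varepsilon))hu, \tag{11}$$
$$Z'=Z\big[1-(2N+O(\varepsilon))v-(N^2+O(\varepsilon))Z\big]+(N^2+O(\varepsilon))h^2. \tag{12}$$

*Proof.* Here $qv<1$. Put $b=v+q$ and $B=b/(1+v^2)$, both of which equal $N+O(\varepsilon)$. Formula (5) becomes
$$u=v-(1-e^{-W})b .$$
Now (3) gives $\alpha=h$, and (11) follows from (4) and $(\log\rho)'=2q$.

Formula (5) also gives $\gamma(u+q)=hB$, so $\chi=1+hBu/\sigma$. Taking logarithms in (7),
$$W'-W=\log\big(1-(1-e^{-W})B(u+v)\big)+2hBu+O(h^2|u|).$$
Insert $u=v-bW+O(W^2)$. Up to an error $O(\varepsilon(W^2+h^2))$, the right side equals
$$-WB(2v-bW)+2hB(v-bW)=2BvZ+Bb(Z^2-h^2).$$
Since $W^2\le2Z^2+2h^2$, this proves (12). ∎

The last term of (12) is positive, so locally $Z$ stays positive once it is positive. This barrier confines the unstable oscillation. Put $R=10\sqrt{h\log(1/h)}$ and
$$\mathcal T=\Big\{(\ell,v):\ Z\ge h^3e^{v_-^2/(8h)},\quad v_-^2-\ell\le R^2\Big\}.$$

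**Lemma 4.** *For small $h$, the set $\mathcal T$ is compact, and one iteration maps it into its interior.*

*Proof.* On $\mathcal T$ we have
$$-R^2\le\ell\le W<h,\qquad |v|\le2R,\qquad 0<Z\le2R^2\le1. \tag{13}$$
Thus $\mathcal T$ is compact and Lemma 3 applies. The first defining inequality gives
$$v_-^2\le24h\log(1/h)<R^2/4 .$$
From (11) and (13) we get $|v'-v|=O(R^2)$ and $v'\ge v-2Nh$. We check that both defining inequalities hold strictly at the next iterate.

*First inequality.* By (12), $Z'\ge N^2h^2/2$. This suffices if $v'\ge-\sqrt h$.

Otherwise $v\le-\sqrt h/2$, so $Z=o(|v|)$, and (12) gives $Z'>Ze^{N|v|}$. Moreover,
$$v'^2\le(|v|+2Nh)^2\le v^2+8Nh|v|.$$
Hence $h^3e^{v'^2/(8h)}\le Ze^{N|v|}<Z'$.

*Second inequality.* Put $E=v_-^2-\ell$. One step changes $E$ by $O(R^3)$, so we may assume that $E>3R^2/4$. Then $\ell<-R^2/2$, and we show that $E'<E$.

If $v>0$, then $u>0$ by (9). Hence $v'>0$ and $\ell'>\ell$, so $E'<E$.

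If $v\le0$, then $W\le\ell+v^2\le-R^2/4$, so $u-v\ge NR^2/5$. When $u\ge0$, we have $E'=-\ell'\le-\ell\le E$. One of these inequalities is strict, because $u>0$ or $v<0$. When $u<0$, we have $v^2-u^2\ge NR^2|u|/5$, and (11) gives
$$E'-E\le|u|\big(O(h)-NR^2/5\big)<0 .\qquad ∎$$

It remains to show that the algorithm, started with $d_0=-g_0$, reaches $\mathcal T$.

**Lemma 5.** *For small $h$, some iterate has $\varphi_k$ near $\varphi^*$ and $(\ell_k,v_k)\in\mathcal T$.*

*Proof.* Choose $\varepsilon_0\le1/4$ so that the following hold whenever $|\ell|,|v|,h\le\varepsilon_0$: Lemma 3 applies, its coefficients are within ten percent of their leading values, and the bracket in (12) is positive.

We first note that
$$\Phi_N(v)<v\qquad(v>0). \tag{14}$$
This is clear if $Nv\le1$. Otherwise it says that $v^3+v+N-N^2v>0$. The left side is concave in $N$, positive at $N=0$, and equal to $(v-1)^2(v+2)\ge0$ at $N=2$. This proves (14).

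Let $0<\varepsilon_1\le\varepsilon_0$, and call the set of angles in $(0,\varphi^*)$ with $\ell\ge-\varepsilon_1$ the *window*. All angles in $(-\pi/2,\varphi^*)$ are regular, and Lemma 2 excludes each of them as a limit. So $\varphi_k$ increases until it reaches or passes $\varphi^*$, or else it converges to $\varphi^*$. By the bound on its increments, it enters the window with $\ell\le-\varepsilon_1+O(\sqrt h)$.

In the window, (5) bounds $u_k$ by a constant $U$ independent of $\varepsilon_1$. Hence $\alpha_k=h$, $0<v_{k+1}\le2U$ and $\ell_{k+1}-\ell_k=O(h)$. From the second iterate in the window onward, (9) gives
$$v_{k+1}=\Phi_N(v_k)+O(\varepsilon_1+h).$$
By (14) and compactness, there is $\eta\in(0,\varepsilon_0/2]$ such that $\Phi_N(v)\le v-2\eta$ on $[\varepsilon_0/2,2U]$. Fix $\varepsilon_1$, and take $h$ small, so that the error term is at most $\eta$. After a bounded number of steps we then have $v_k\le\varepsilon_0$, and this persists in the window.

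Consequently there is an index $k_1$ in the window with $\ell_{k_1}\le-\varepsilon_1/2$ and the following property. If $k_2$ is the first later index with $\ell_{k_2}\ge-h$, then $0<v_k\le\varepsilon_0$ for $k_1\le k\le k_2$. Since $\ell_{k+1}-\ell_k\le3Nhv_{k+1}$, there is a constant $c>0$ with
$$N\sum_{k_1\le k<k_2}v_k\ge c/h .$$

Let $k_1\le k<k_2$. If $Z_k\ge0$, then $Z_{k+1}\ge N^2h^2/2$ by (12). If $Z_k<0$, then $|Z_k|\le v_k^2$ because $\ell_k<0$, and (12) gives
$$Z_{k+1}\ge-|Z_k|e^{-Nv_k}+N^2h^2/2 .$$
Whether or not $Z_k$ becomes nonnegative before $k_2$, we obtain
$$Z_{k_2}\ge N^2h^2/2-e^{-c/h}\ge h^3 .$$
As $v_{k_2}>0$ and $-\ell_{k_2}\le h\le R^2$, this iterate lies in $\mathcal T$. ∎

We now return to the original scaling.

**Theorem 1.** *Let $\mathcal C$ be as in (10). There are $h_0,C>0$, depending only on $\mathcal C$, $\delta$ and $\lambda$, with the following property. Suppose that Assumptions 1 and 2 hold, $(\mu/t,L/t)\in\mathcal C$ and $ht\le h_0$. Then for all sufficiently large $k$, Algorithm 1 has $\alpha_k=h$ and*
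$$|Q_k-(1-ht)|\le C(ht)^2\log\frac1{ht}, \tag{15}$$
$$\|d_k+tA^{-1}g_k\|\le C\Big(ht\log\frac1{ht}\Big)^{1/2}\|tA^{-1}g_k\|. \tag{16}$$

*Proof.* Scale to $t=1$. By Lemmas 4 and 5, all late iterates lie in $\mathcal T$. There $\rho_k=1+O(R^2)$ and $u_k=O(R)$. By (4),
$$Q_k^2=(1-h\rho_k)^2+h^2\rho_k^2u_k^2 ,$$
which gives (15).

We also have $|\bar d_k+z_k|=O(R)|z_k|$. Both coordinates of $z_k$ are comparable to $|z_k|$, because $\varphi^*$ lies in a compact subset of $(0,\pi/2)$. The relative error is therefore $O(R)$ in each eigencoordinate separately. Multiplying by $A^{-1/2}$ gives (16). ∎

The next theorem shows that both eigenvalues are real thresholds for $t$.

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold.*

*(i) If $0\le t<\mu$ and $h$ is small enough, depending on $A,t,\delta,\lambda$, then $Q_k\to1-h\mu$.*

*(ii) If $t>L$, then $\varphi_k\to\infty$ and $Q_k\ge1-h\mu-h^2L^2$ for infinitely many $k$.*

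*(iii) Every iteration that satisfies (1) and $0<\alpha_k\le h$ has $Q_k\ge1-hL$.*

*Proof.* (i) The $u_k$ are bounded, so $\alpha_k=h$. We show by induction that $\varphi_k<0$ and $|q_k|\le u_k\le2|q_k|$.

If this holds for $k$, then $\varphi$ increases by $O(h|q_k|)$. Along the way $q=q_k(1+O(h))$, so $\varphi_{k+1}<0$. Together with (6), this gives
$$0<v_{k+1}+q_{k+1}\le(1+O(h))|q_{k+1}|.$$
By (5),
$$0\le u_{k+1}+q_{k+1}\le(t/\mu)(1+O(h))|q_{k+1}|\le|q_{k+1}|,$$
which completes the induction. Thus $\varphi_k$ increases to a limit. Then $u_k\to0$, so $q_k\to0$ and $\varphi_k\to0$. Now use (4).

(ii) Every angle is regular, and Lemma 2 excludes a finite limit. Infinitely many $\varphi_k$ therefore lie within $\sqrt{hL}$ of $\pi\mathbb Z$. At these indices $\rho_k\le\mu+hL^2$, and $Q_k\ge1-h\rho_k$ by (4).

(iii) By (1), $\langle z_{k+1},z_k\rangle=(1-\alpha_k\rho_k)|z_k|^2\ge(1-hL)|z_k|^2$. ∎

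Theorems 1 and 2 identify the best parameter for short steps. Fix $\eta\in(0,1/2)$, suppose that $L\ge2\mu$, and take $t=(1-\eta)L$. If $hL$ is below a bound depending only on $\eta,\delta,\lambda$, then eventually
$$1-hL\le Q_k\le1-(1-2\eta)hL .$$

**Remark.** On a quadratic, (2) gives
$$\|d_k+g_k\|\le\frac{L+t}{\mu}\|g_k\|. \tag{17}$$
If $h_0$ is allowed to depend on $L/\mu$, the first trial step is therefore always accepted. With that dependence, Theorem 1 holds for every $\delta\in(0,1)$.

We now pass to general functions.

**Theorem 3.** *Let $f\in C^2(\mathbb R^2)$ and $\nabla f(x^*)=0$. Suppose that Assumption 2 holds and that $A=\nabla^2f(x^*)$ has eigenvalues $0<\mu<L$ with $(\mu/t,L/t)\in\mathcal C$ and $ht\le h_0$. Let $S$ be a compact set of unit vectors containing no eigenvector of $A$. Then there is $r_0>0$ with the following property. For every $x_0=x^*+rw$ with $0<r<r_0$ and $w\in S$, Algorithm 1 converges to $x^*$, and the conclusions of Theorem 1 hold with $2C$ in place of $C$.*

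*Proof.* Define $z_k$, $\ell_k$ and $v_k$ from $x_k$, $d_{k-1}$ and $A$ as before. The quantity $\theta$ is linear in $f$ and vanishes on quadratics. Hence, uniformly as $x_{k-1},x_k\to x^*$,
$$\tilde y=As+o(\|s\|),\qquad g_k=A(x_k-x^*)+o(\|x_k-x^*\|).$$
Formula (2) can be written as
$$d_k=-g_k+\frac{(g_k^T\tilde y)_+-tg_k^Ts}{s^T\tilde y}P_ks .$$
So $d_k$ differs from its value for the quadratic model by $o(\|x_k-x^*\|)$. By Taylor's formula, (3) holds with $\bar\alpha_k$ multiplied by $1+o(1)$.

By Lemma 4, the image of $\mathcal T$ under the quadratic iteration is a compact subset of the interior of $\mathcal T$. On $\mathcal T$ the step $h$ passes the Armijo test with a margin, and $Q_k$ is bounded away from $1$. Hence there is a ball $\mathcal B$ about $x^*$, in the norm $\|\cdot\|_A$, such that the conditions
$$x_{k-1},x_k\in\mathcal B,\qquad(\ell_k,v_k)\in\mathcal T \tag{18}$$
pass from $k$ to $k+1$ and imply the stated estimates.

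Suppose that (18) is never reached from a sequence of starting points $x^*+r_jw_j$, with $r_j\to0$ and $w_j\to w\in S$. Divide the errors and directions by $r_j$ and extract a diagonal subsequence. The limit is a run on the quadratic model that starts from $w$ and has stepsizes satisfying (3). By Lemmas 4 and 5 it lies in the interior of $\mathcal T$ at some index. So (18) holds at that index for large $j$, a contradiction. ∎

## 4. Convergence Analysis in Arbitrary Dimension

Let $f$ be a quadratic on $\mathbb R^n$ whose Hessian has eigenvalues $0<\mu\le\nu\le\dots\le L$, counted with multiplicity. Suppose that $\kappa=L/\mu\ge3$, and put $x^*=0$. Assumptions 1 and 2 are not needed in this section.

For $t=0$ and $hL<1$, Algorithm 1 is exactly steepest descent, because $d_k=-g_k$ implies $g_{k+1}^TAd_k<0$. Its factor for small $h$ is $1-h\mu$ from almost every starting point. We show that for large $t$ the number $\mu$ can be replaced by a multiple of
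$$\Gamma=\frac1{25}\Big(\frac{\mu\nu^4}{L^2\log\kappa}\Big)^{1/3}\le\frac\nu{25}.$$

Put $X_k=x_k/\|x_k\|_A$, $\rho_k=\|AX_k\|^2$ and $e_k=g_k/\|g_k\|$. Write
$$d_k=\|g_k\|(-e_k+\tau_kp_k),$$
where $\tau_k\ge0$ and $p_k$ is a unit vector orthogonal to $e_k$. Define
$$a_k=e_k^TAe_k,\qquad b_k=e_k^TAp_k,\qquad c_k=p_k^TAp_k,\qquad \Delta_k=h\tau_k\sqrt{c_k}.$$
Constants in $O(\cdot)$ now depend on $A$, and those in $O_t(\cdot)$ also depend on $t$.

**Lemma 6.** *Let $x_0\ne0$ not be an eigenvector. If $t$ is large and then $h$ is small, both independently of $x_0$, then $\alpha_k=h$ for all $k$. For all large $k$,*
$$\Delta_k+\Delta_{k+1}\ge0.9\,h\sqrt t, \tag{19}$$
$$X_{k+1}-X_k=\Delta_k\sqrt{\rho_k/c_k}\;p_k+O(h),\qquad p_{k+1}-p_k=-\Delta_k\sqrt{c_k}\;e_k+O(h). \tag{20}$$
*Moreover, for each $\varepsilon>0$ there is $J=J(A,t,\varepsilon)$ such that, for small $h$, we have $\Delta_k\le1.1\,h\sqrt t$ whenever $k-J$ is large and $b_j\le-\varepsilon$ for $k-J\le j\le k$.*

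*Proof.* Take $t\ge36L$. By (17), $\tau_k\le2t/\mu$, so $\alpha_k=h$ for small $h$. From (2),
$$\beta_{k+1}=\frac{t+(b_k\tau_k-a_k)_+}{a_k-2b_k\tau_k+c_k\tau_k^2}+O_t(h),\qquad \tau_{k+1}=\beta_{k+1}\tau_k+O_t(h). \tag{21}$$
The denominator is at most $L(1+\tau_k^2)$.

We first show that $\tau_k$ exceeds $1$ at some time. Put $\zeta_k=\|P_kAe_k\|$, so that $\zeta_0>0$. We have $\|g_k\wedge d_k\|=\tau_k\|g_k\|^2$ and
$$g_{k+1}\wedge d_{k+1}=\beta_{k+1}\big(g_k\wedge d_k+hAd_k\wedge d_k\big).$$
While $\tau_k\le1$,
$$\beta_{k+1}\frac{\|g_k\|^2}{\|g_{k+1}\|^2}\ge12,\qquad \frac{\|Ad_k\wedge d_k\|}{\|g_k\|^2}=\zeta_k+O(\tau_k),\qquad \zeta_{k+1}\le\zeta_k+O(h)(\zeta_k+\tau_k).$$
Since $\tau_0=0$, we get $\tau_1\ge12h\zeta_0\ge2h\zeta_1$. If $2h\zeta_k\le\tau_k\le1$, the same estimates give $\tau_{k+1}\ge4\tau_k\ge2h\zeta_{k+1}$. So $\tau_k$ grows until it exceeds $1$.

From then on $\tau_k$ stays in $I=[\mu/(5L),\,2t/\mu]$. This follows from (21), because $t\tau/(L(1+\tau^2))\ge\mu/(4L)$ on $I$. "Large $k$" in the lemma means any index from this time on.

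Put $y=\tau_k\sqrt{c_k}$, which is bounded below in terms of $A$. By (21),
$$\frac{\Delta_k+\Delta_{k+1}}h\ge y+\frac{ty}{2L+2y^2}-O_t(h).$$
If $y^2\ge L$, the main terms are at least $y+t/(4y)\ge\sqrt t$. Otherwise they are at least $ty/(4L)$, which exceeds $\sqrt t$ for large $t$. This proves (19).

The first formula in (20) follows by normalizing $x_k+hd_k$. For the second, $P_{k+1}g_{k+1}=0$ shows that $p_{k+1}$ is the unit vector along
$$P_{k+1}\big(p_k+hA(p_k-e_k/\tau_k)\big).$$
Now use $e_{k+1}^Tp_k=h\tau_kc_k+O(h)$. In both formulas the terms $O_t(h^2)$ are absorbed in $O(h)$.

Finally, for $b\le-\varepsilon$ the leading map in (21) is $F(\tau)=t\tau/(a+2|b|\tau+c\tau^2)$. It satisfies
$$\Big|\frac{d\log F}{d\log\tau}\Big|=\frac{|a-c\tau^2|}{a+2|b|\tau+c\tau^2}.$$
On $I$ this is at most a constant less than $1$ that depends on $A$, $t$ and $\varepsilon$. The positive fixed point of $F$ lies in $I$ and has $c\tau^2\le t$. The coefficients change by $O_t(h)$ per step, so the last assertion follows. ∎

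Formula (20) is a perturbed Euler scheme, with time steps $\Delta_k$, for
$$\dot X=\sqrt{\rho/c}\;p,\qquad \dot p=-\sqrt c\;e. \tag{22}$$
Here $\rho=\|AX\|^2$, $e=AX/\sqrt\rho$, $c=p^TAp$ and $b=e^TAp$. The solutions are geodesics on the ellipsoid $X^TAX=1$.

**Lemma 7.** *Every solution of (22) has $\rho(T)\ge\nu$ for some $T\in[1,\,1+\pi\sqrt L/\mu]$. If $\rho(0)\ge\nu/2$ and $\min_{[0,T]}\rho<\Gamma$, then*
$$0.9\int_{[0,T]\cap\{b<0\}}(\rho-\Gamma)_+>3\int_0^T(\Gamma-\rho)_+ . \tag{23}$$

*Proof.* From (22), $\dot\rho=2\rho b/\sqrt c$ and $\dot c=-2b\sqrt c$. Thus $|\dot\rho|\le2\sqrt L\,\rho$, and $c\rho$ is constant. It follows that the derivative of $\dot X/\rho$ is $-AX/\rho$.

Let $\xi$ be the coordinate of $A^{1/2}X$ along a unit eigenvector for $\mu$. Then
$$(\dot\xi/\rho)^{\textstyle\cdot}=-\mu\xi/\rho,\qquad Y\le\rho\le\frac L\nu Y,\qquad\text{where } Y=\mu\xi^2+\nu(1-\xi^2). \tag{24}$$
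Since $\mu\le\rho\le L$, Sturm's comparison theorem gives a zero of $\xi$ in every closed interval of length $\pi\sqrt L/\mu$. At such a zero $\rho\ge\nu$. This proves the first assertion.

If $\rho$ drops below $\Gamma$, then $\mu<\Gamma\le\nu/25$ and $\xi\not\equiv0$. Cut $[0,T]$ at the zeros of $\xi$. It suffices to prove (23) on each piece where $\rho$ drops below $\Gamma$.

At the left end of such a piece $\rho\ge\nu/2$. Hence $\rho$ descends through $[2\Gamma,\nu/2]$, and
$$\int_{\{b<0\}}(\rho-\Gamma)_+\ge\frac1{2\sqrt L}\int_{2\Gamma}^{\nu/2}\frac{r-\Gamma}r\,dr\ge\frac\nu{10\sqrt L}.$$

Consider the full interval between consecutive zeros of $\xi$ that contains the piece, and suppose that $\xi>0$ there. By (24), $\dot\xi/\rho$ decreases. So $\xi$ has a single maximum, and $\{Y<\Gamma\}$ is an interval around it. On that interval $\xi^2\ge24/25$ and $\rho\le L\Gamma/\nu$. At time distance $\omega$ from the maximum, (24) therefore gives
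$$\frac{|\dot Y|}{Y}\ge2(\nu-\mu)\,\xi\,\frac{|\dot\xi|}\rho\ge\frac{\mu\nu^2}{L\Gamma}\,\omega .$$
The range of $\log Y$ is at most $\log\kappa$. So this interval has length at most $3\big(L\Gamma\log\kappa/(\mu\nu^2)\big)^{1/2}$. It contains every point of the piece with $\rho<\Gamma$, and the definition of $\Gamma$ gives
$$\int(\Gamma-\rho)_+\le\frac{3\nu}{125\sqrt L}.$$
Since $0.09>9/125$, (23) follows. ∎

**Theorem 4.** *There is $t_0=t_0(A)$ such that for every $t\ge t_0$ there is $h_1=h_1(A,t,\delta,\lambda)>0$ with the following property. If $h\le h_1$ and $x_0\neq0$ is not an eigenvector of $A$, then Algorithm 1 has $\alpha_k=h$ for all $k$ and*
$$\limsup_{k\to\infty}\|x_k-x^*\|^{1/k}\le1-\frac h{100}\Big(\frac{\mu\nu^4}{L^2\log\kappa}\Big)^{1/3}.$$

*Proof.* Assign the duration $\Delta_j$ to step $j$. We claim that, for $t$ large and then $h$ small, every index $k$ that is large in the sense of Lemma 6 has a successor $k'>k$ with three properties:

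- the steps from $k$ to $k'$ last at most $2+\pi\sqrt L/\mu$;
- $\rho_{k'}\ge\nu/2$;
- if $\rho_k\ge\nu/2$, then the mean of $\rho_k,\dots,\rho_{k'-1}$ is at least $\Gamma/2$.

Suppose not. Then there are counterexamples with $t_i\to\infty$ and with $h_i$ as small as we wish. Choose $h_i$ so that the last assertion of Lemma 6 holds with $\varepsilon=1/i$, and so that $J+1$ steps last at most $1/i$. Pass to a subsequence along which $(X_k,p_k)$ converges.

By (19), the errors in (20) add up to $O(t_i^{-1/2})$ on bounded time intervals. By Gronwall's inequality, the interpolated paths converge locally uniformly to a solution of (22). Take $T$ from Lemma 7, and let $k'$ be the first index after time $T$. For large $i$ the first two properties hold, so the third fails. In particular $\rho(0)\ge\nu/2$.

If $\rho\ge\Gamma$ on $[0,T]$, the third property follows from uniform convergence, a contradiction. Otherwise give each iterate the weight $h_i\sqrt{t_i}$. In the limit, the weight per unit time is at most $3$ everywhere, by (19). It is at least $0.9$ on compact subintervals of $\{b<0\}$, by the last assertion of Lemma 6. Hence (23) gives
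$$\liminf_{i\to\infty}\ h_i\sqrt{t_i}\sum_{k\le j<k'}(\rho_j-\Gamma)>0,$$
again a contradiction. This proves the claim.

After an initial segment, the run thus splits into blocks of bounded length on which the mean of $\rho_j$ is at least $\Gamma/2$. Since $Q_j^2=1-2h\rho_j+O_t(h^2)$, the upper limit is at most $1-h\Gamma/4$ for small $h$. ∎

For fixed $\nu$ and $L$, the exponent in Theorem 4 is of order $(\mu/\log\kappa)^{1/3}$, compared with $\mu$ for $t=0$.

## 5. Conclusions and Future Research

The identity (1) fixes the first-order decrease of each step, but the Dai-Liao term moves the iterate along the level set to points where the gradient is larger. With two eigenvalues, short Armijo steps and $t$ in the range of Theorem 1, the method settles where $\|g\|^2\approx2t\,(f-f(x^*))$ and follows approximate Newton directions. The parameter $t$ is then the convergence exponent, and the best choice lies just below the largest eigenvalue.

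These results are asymptotic in $k$. We have not bounded the time needed to reach $\mathcal T$, which depends on the starting point and the condition number, and we report no numerical experiments. We make no claim of Newton directions for three or more distinct eigenvalues, or for the Wolfe search used in the experiments of [1].

Three questions remain. The first is what happens when $(t-\mu)(L-t)\ge4t^2$, where (14) fails. The second is whether the exponent $1/3$ in Theorem 4 can be lowered. The third, suggested by the uniformity of Theorem 1 as $\mu\to0$, is whether the method converges linearly at a planar minimizer whose Hessian has rank one.

## References

[1] I. E. Livieris and P. Pintelas, "A descent Dai-Liao conjugate gradient method based on a modified secant equation and its global convergence," *ISRN Computational Mathematics*, 2012.

[2] Y. H. Dai and L. Z.. Liao, "New conjugacy conditions and related nonlinear conjugate gradient methods," *Applied Mathematics and Optimization*, vol. 43, pp. 87–101, 2001.

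[3] L. Zhang, W. Zhou, and D. Li, "Global convergence of a modified Fletcher-Reeves conjugate gradient method with Armijo-type line search," *Numerische Mathematik*, vol. 104, pp. 561–572, 2006.

[4] S. Babaie-Kafaki, R. Ghanbari, and N. Mahdavi-Amiri, "Two new conjugate gradient methods based on modified secant equations," *Journal of Computational and Applied Mathematics*, vol. 234, pp. 1374–1386, 2010.

[5] N. Andrei, "Open problems in nonlinear conjugate gradient algorithms for unconstrained optimization," *Bulletin of the Malaysian Mathematical Sciences Society*, vol. 34, pp. 319–330, 2011.

[6] W. W. Hager and H. Zhang, "A new conjugate gradient method with guaranteed descent and an efficient line search," *SIAM Journal on Optimization*, vol. 16, pp. 170–192, 2005.

[7] Y. H. Dai and C. X. Kou, "A nonlinear conjugate gradient algorithm with an optimal property and an improved Wolfe line search," *SIAM Journal on Optimization*, vol. 23, pp. 296–320, 2013.

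[8] S. Babaie-Kafaki and R. Ghanbari, "The Dai-Liao nonlinear conjugate gradient method with optimal parameter choices," *European Journal of Operational Research*, vol. 234, pp. 625–630, 2014.

[9] S. Babaie-Kafaki, "A survey on the Dai-Liao family of nonlinear conjugate gradient methods," *RAIRO Operations Research*, vol. 57, pp. 43–58, 2023.

[10] S. Babaie-Kafaki, M. Kimiaei, and Z. Aminifard, "From a scalar to a matrix setting for the Dai-Liao parameter," arXiv:2607.17337, 2026.

[11] S. Das Gupta, R. M. Freund, X. A. Sun, and A. Taylor, "Nonlinear conjugate gradient methods: worst-case convergence rates via computer-assisted analyses," arXiv:2301.01530, 2023.

[12] B. Wang and Q. Ye, "Stochastic gradient descent with nonlinear conjugate gradient-style adaptive momentum," arXiv:2012.02188, 2020.

[13] B. T. Polyak, "Some methods of speeding up the convergence of iteration methods," *USSR Computational Mathematics and Mathematical Physics*, vol. 4, no. 5, pp. 1–17, 1964.

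[14] J. Barzilai and J. M. Borwein, "Two-point step size gradient methods," *IMA Journal of Numerical Analysis*, vol. 8, pp. 141–148, 1988.

[15] C.-R. Hwang, S.-Y. Hwang-Ma, and S.-J. Sheu, "Accelerating Gaussian diffusions," *Annals of Applied Probability*, vol. 3, pp. 897–913, 1993.

[16] B. Zhao, N. Dehmamy, R. Walters, and R. Yu, "Symmetry teleportation for accelerated optimization," *Advances in Neural Information Processing Systems*, vol. 35, 2022.

[17] M. Krupa and P. Szmolyan, "Extending geometric singular perturbation theory to nonhyperbolic points: fold and canard points in two dimensions," *SIAM Journal on Mathematical Analysis*, vol. 33, pp. 286–314, 2001.

[18] H. Knörrer, "Geodesics on quadrics and a mechanical problem of C. Neumann," *Journal für die reine und angewandte Mathematik*, vol. 334, pp. 69–78, 1982.
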